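# A short convergence proof for two derivative-free methods for Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Peng and Li proved the global convergence of two modified Hestenes–Stiefel projection methods for solvable, Lipschitz continuous monotone equations. We give a short, self-contained proof that covers both methods under the same hypotheses. All estimates on the direction and the line search are taken relative to the current residual, which then cancels. The proof therefore needs no boundedness lemma and no convergent subsequence. It also gives an explicit bound on the number of iterations needed to reach a prescribed residual.

*MSC:* 65H10, 90C25

*Keywords:* Monotone equation; Derivative-free method; Projection method; Global convergence

## 1. Introduction

This paper concerns the equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous, and a solution is assumed to exist.

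Many derivative-free methods for (1.1) rest on the hyperplane projection step of Solodov and Svaiter [2]. Li and Li [3] combined this step with the conjugate gradient directions of Zhang, Zhou and Li [4] and Cheng [5]. Yan, Peng and Li [1] introduced two modified Hestenes–Stiefel (MHS) variants. Their main result [1, Theorems 2.1 and 2.2] is that both satisfy $\liminf_{k\to\infty}\|F(x_k)\|=0$. Their proof bounds in turn the iterates, the steps, the residuals at the iterates and at rejected trial points, and the directions.

General frameworks were later given by Gonçalves and Menezes [6] and by Ou and Li [7]. Recent short proofs for related methods, such as those of Jin, Wang and Deng [8] and of Hamiss, Alshahrani and Syed [9], use boundedness of the iterates and directions and then pass to convergent subsequences. Kimiaei, Shabani and Breuß [10] obtain iteration bounds for methods that rescale each direction and enforce an angle condition by a safeguard.

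We show that the methods of [1], without modification, need none of these boundedness arguments. While $\|F(x_k)\|\ge\varepsilon$, the *relative* change of $F$ at distance $h$ from $x_k$ is at most $Lh/\varepsilon$, where $L$ is the Lipschitz constant. This one inequality controls both the direction and the line search, however large the residual is. Every step then has a fixed minimum length, so the squared distance to a solution drops by a fixed amount. That can happen only finitely often.

Section 2 states the methods and gives the complete proof, which uses no result from the literature. Section 3 compares it with earlier proofs.

## 2. Algorithms and their global convergence

We write $F_k=F(x_k)$ and work under the following hypotheses.

**Assumption A.**

(a) $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

(b) For some $L>0$, $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

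(c) There is a point $\bar x$ with $F(\bar x)=0$.

Condition (c) is not listed in Assumption A of [1], but the proof there uses it through Lemmas 2.2 and 2.4. It cannot simply be omitted, since a nonzero constant map satisfies (a) and (b).

### 2.1. Algorithm

Both methods of [1] have the following form.

**Algorithm 2.1.**

*Step 0.* Choose $x_0\in\mathbb R^n$, $\beta>0$, $\sigma>0$ and $\rho\in(0,1)$. Set $k=0$.

*Step 1.* If $F_k=0$, stop. Otherwise compute $d_k$ as described below.

*Step 2.* Take for $\alpha_k$ the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ such that

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2.1}$$

*Step 3.* Put $z_k=x_k+\alpha_kd_k$. If $F(z_k)=0$, stop. Otherwise set

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k), \tag{2.2}$$

increase $k$ by one and return to Step 1.

Both methods start with $d_0=-F_0$. The *MHS based method* continues with

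$$d_{k+1}=-F_{k+1}+\frac{F_{k+1}^Tw_k}{w_k^Td_k}\,d_k-\frac{F_{k+1}^Td_k}{w_k^Td_k}\,w_k, \tag{2.3}$$

and the *two term MHS based method* with

$$d_{k+1}=-F_{k+1}+\frac{F_{k+1}^Tw_k}{w_k^Td_k}\left(I-\frac{F_{k+1}F_{k+1}^T}{\|F_{k+1}\|^2}\right)d_k. \tag{2.4}$$

Here $y_k=F_{k+1}-F_k$, $\bar s_k=\alpha_kd_k$, and

$$w_k=p_k+\|F_k\|\bar s_k,\qquad p_k=y_k+\max\left\{0,-\frac{y_k^T\bar s_k}{\|\bar s_k\|^2}\right\}\bar s_k.$$

This is the vector $w_k$ of [1], with the value of the parameter $t$ used there substituted. We call $h_k=\|\bar s_k\|=\alpha_k\|d_k\|$ the step length.

**Remark 2.1.** Taking the inner product of either direction with its residual gives

$$F_k^Td_k=-\|F_k\|^2,\qquad\text{and hence}\qquad\|d_k\|\ge\|F_k\|. \tag{2.5}$$

The vector $p_k$ equals $y_k$ if $y_k^Td_k\ge0$. Otherwise it is the component of $y_k$ orthogonal to $d_k$. In both cases $p_k^Td_k\ge0$ and $\|p_k\|\le\|y_k\|$, so

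$$w_k^Td_k\ge h_k\|F_k\|\,\|d_k\|,\qquad\|w_k\|\le\|y_k\|+h_k\|F_k\|. \tag{2.6}$$

By (2.5) and continuity, (2.1) holds for small $\alpha>0$. By (2.6), the next denominator $w_k^Td_k$ is then positive. Both methods are thus well defined, by induction on $k$.

Our only lemma is the standard projection estimate, which goes back to [2].

**Lemma 2.1.** *Under Assumption A, whenever $x_{k+1}$ is generated,*

$$\|x_{k+1}-x_k\|\le h_k,\qquad\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\sigma^2h_k^4. \tag{2.7}$$

**Proof.** Put $e=F(z_k)/\|F(z_k)\|$ and $a=e^T(x_k-z_k)$, so that $x_{k+1}=x_k-ae$. By (2.1) and the Cauchy–Schwarz inequality, $\sigma h_k^2\le a\le h_k$. This gives the first claim. Monotonicity gives $e^T(z_k-\bar x)\ge0$, that is, $e^T(x_k-\bar x)\ge a$. Therefore

$$\|x_{k+1}-\bar x\|^2=\|x_k-\bar x\|^2-2a\,e^T(x_k-\bar x)+a^2\le\|x_k-\bar x\|^2-a^2,$$

and the second claim follows. $\square$

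### 2.2. Global convergence

The next theorem contains Theorems 2.1 and 2.2 of [1].

**Theorem 2.1.** *Let Assumption A hold. Each of the two methods either stops at a solution of (1.1) or satisfies*

$$\liminf_{k\to\infty}\|F_k\|=0. \tag{2.8}$$

**Proof.** Fix $\varepsilon>0$, and suppose that $x_0,\dots,x_N$ have been generated with $\|F_k\|\ge\varepsilon$ for all $k<N$. We shall bound $N$. With $\lambda=L/\varepsilon$, Lipschitz continuity gives

$$\|F(x)-F_k\|\le\lambda\|x-x_k\|\,\|F_k\|\qquad(x\in\mathbb R^n,\ k<N). \tag{2.9}$$

*The direction.* Let $k+1<N$. By (2.9) and (2.7), $\|y_k\|\le\lambda h_k\|F_k\|$. Hence (2.6) yields

$$\frac{\|w_k\|\,\|d_k\|}{w_k^Td_k}\le\frac{\|y_k\|+h_k\|F_k\|}{h_k\|F_k\|}\le1+\lambda.$$

The matrix in (2.4) is an orthogonal projector. So each term added to $-F_{k+1}$ in (2.3) or (2.4) has norm at most $(1+\lambda)\|F_{k+1}\|$. Since also $d_0=-F_0$, both methods satisfy

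$$\|F_k\|\ge c\|d_k\|\quad(k<N),\qquad\text{where }c=\frac1{3+2\lambda}. \tag{2.10}$$

*The line search.* Let $k<N$, and consider a trial point $z=x_k+\alpha d_k$ whose distance $h=\alpha\|d_k\|$ from $x_k$ is at most $r=c/(\lambda+2\sigma)$. Then $\lambda h\le1$, so $\|F(z)\|\le2\|F_k\|$ by (2.9). Using (2.5), (2.9) and (2.10), we find

$$-\frac{F(z)^Td_k}{\|d_k\|}\ge\frac{\|F_k\|^2}{\|d_k\|}-\lambda h\|F_k\|\ge(c-\lambda h)\|F_k\|\ge2\sigma h\|F_k\|\ge\sigma h\|F(z)\|.$$

Thus every such trial point passes the test (2.1). If $\alpha_k<\beta$, then $\alpha_k/\rho$ was rejected, so $h_k>\rho r$. If $\alpha_k=\beta$, then $h_k\ge\beta\varepsilon$ by (2.5).

*The count.* In both cases $h_k\ge\min\{\beta\varepsilon,\rho r\}$. Adding the second inequality of (2.7) over $k<N$ gives

$$N\sigma^2\min\{\beta\varepsilon,\rho r\}^4\le\|x_0-\bar x\|^2. \tag{2.11}$$

If the method never stops, it follows that no $\varepsilon>0$ is a lower bound for all the numbers $\|F_k\|$. These numbers are all positive, so (2.8) holds. $\square$

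The proof of the result of [1] is now complete. We record two by-products, the second by a standard argument from [2].

**Corollary 2.1.** *Let Assumption A hold, and suppose that one of the two methods generates an infinite sequence $\{x_k\}$.*

(a) *For every $\varepsilon>0$, the first index $N$ with $\|F_N\|<\varepsilon$ satisfies*

$$N\le\frac{\|x_0-\bar x\|^2}{\sigma^2}\max\left\{\frac1{\beta\varepsilon},\ \frac{(2L+3\varepsilon)(L+2\sigma\varepsilon)}{\rho\varepsilon^2}\right\}^4.$$

(b) *The sequence $\{x_k\}$ converges to a solution of (1.1).*

**Proof.** Part (a) is (2.11) with the value of $r$ inserted. For (b), the sequence is bounded by (2.7), so by (2.8) and continuity it has a cluster point $x^*$ with $F(x^*)=0$. Applying (2.7) with $\bar x=x^*$ shows that $\|x_k-x^*\|$ is nonincreasing. It therefore tends to zero. $\square$

The bound in (a) has order $\varepsilon^{-8}$ as $\varepsilon\to0$. We do not claim that this order is sharp.

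**Remark 2.2.** (a) The proof of Theorem 2.1 uses monotonicity only through the inequality $F(z)^T(z-\bar x)\ge0$ for one solution $\bar x$.

(b) The first trial stepsize may depend on $k$, provided it is at least some $\beta_{\min}>0$. One then replaces $\beta$ by $\beta_{\min}$ in (2.11). This covers the safeguarded spectral choice in the experiments of [1].

## 3. Comparison with earlier proofs

The projection estimate and the device of examining the last rejected stepsize are standard, and both occur in [1]. The first inequality in (2.6) is also there. Inequality (2.10) is an angle condition of the classical kind. A bound of this form is proved in [9, Lemma 8] for a direction with a constant shift in place of $\|F_k\|$. The simplification here comes from applying the relative estimate (2.9) to both the direction and the line search.

In [1], the lower bound on the stepsize involves the residual at a rejected point, and the bound on $\|d_k\|$ involves an upper bound for the residuals. Closing the argument takes a chain of global statements:

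1. The iterates are bounded and $\sum_k\|x_{k+1}-x_k\|^2<\infty$.
2. The step lengths tend to zero.
3. The last rejected trial points are bounded.
4. The residuals at those points and at the iterates are bounded.
5. The directions are bounded if (2.8) fails.

The proof of Theorem 2.1 uses none of these statements, because $\|F_k\|$ cancels from both of its estimates. For the same reason, the minimum step length $\min\{\beta\varepsilon,\rho r\}$ does not depend on the starting point.

The shortest other argument known to us that adapts to these methods is the subsequence argument of [8, Theorem 4.1] and [9, Theorem 1]. For (2.3) and (2.4), it would still require Lemma 2.1 and a direction estimate. It would then bound $\{x_k\}$, $\{F_k\}$ and $\{d_k\}$, prove $\alpha_k\to0$, extract convergent subsequences, and pass to the limit in two inequalities. Our line search estimate replaces those steps, and it gives an iteration bound as well.

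Direct iteration counts are known when the required bounds are built into the algorithm. In [10], a bound of order $\varepsilon^{-2}$ is obtained with safeguarded and rescaled directions, and with a line search that lacks the factor $\|F(x_k+\alpha d_k)\|$. That result concerns different algorithms and does not give Theorem 2.1.
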